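# The Price of Binarization in Distortion-Free Watermarking for Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several distortion-free watermarks, including the multi-bit scheme DISC of Kordi Boroujeny et al., write each token in binary and watermark one bit at a time. Those authors estimated that this multiplies the required text length by the logarithm of the vocabulary size. We ask how the cost depends on the binary code. For every prefix code and every entropy level, we determine the exact worst-case capacity of bitwise watermarking when the decoder does not know the model. The unary code is the best code at every entropy. When the vocabulary size is a power of two, the usual fixed-length code is the worst. Up to absolute constants the capacity is $\zeta^2/(\zeta+s)$, where $\zeta$ is the entropy per token and $s$ is the Horton–Strahler number of the code tree. Hence neither a better score nor another short fixed code removes the logarithmic overhead at low entropy. Drawing the token labels from the key at each position does remove it, up to a constant.

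## 1. Introduction

A watermark lets the operator of a large language model (LLM) recognize its output and attach information to it. The scheme of Kirchenbauer et al. (2023) does this by biasing the model. Those of Aaronson (2023), Kuditipudi et al. (2024) and Christ et al. (2024) instead correlate the text with a secret key and preserve its distribution.

Christ et al. first *binarize* the model, so that each of its $N$ tokens is generated as a string of $b=\lceil\log_2N\rceil$ bits. Later constructions use the same reduction (Christ & Gunn, 2024; Zamir, 2024; Chao et al., 2024). Kordi Boroujeny et al. (2024) build Distribution Interval Shift Coding (DISC) on it. They also estimate its cost. At entropy $\zeta$ per token and a small false positive rate FPR, their detector needs about $2b\ln(1/\mathrm{FPR})/\zeta^2$ tokens, which is $b$ times the estimate without binarization. Mazor et al. (2026) point out a related dependence on the bit length in watermarks built from pseudorandom codes.

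The estimate concerns one code and one score function. It leaves three questions open:

I. Is the factor $b$ necessary, or can a better encoder and decoder avoid it?

II. Which binary code is best, and what property of a code determines its cost?

III. Can short codewords be combined with a constant overhead?

Recent optimality results work with whole tokens. Li et al. (2025) and Zhang et al. (2026) derive minimax scores for particular samplers. Lattimore (2026) shows that Gumbel sampling with a refined detector is nearly optimal for symmetric i.i.d. models. Gilani et al. (2026) express the multi-bit capacity as an optimization problem when the next-token distributions are i.i.d. with a known law. To our knowledge, no earlier work proves a lower bound on the cost of binarization or optimizes over the code.

We answer all three questions. Table 1 summarizes the answers at low entropy.

**Table 1.** Tokens needed per nat of payload as $\zeta\to0$, for $N=2^b$. The parameter $\rho$ is defined in (6).

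| Code | Longest codeword | Tokens per nat | Matching converse |
|---|---|---|---|
| Fixed-length, earlier estimate | $b$ | $2b/\zeta^2$ | none |
| Fixed-length, this work | $b$ | $\pi^2b/(6\zeta^2)$ | exact |
| Any code $T$, this work | depth of $T$ | $2\pi^2\rho(T)/(3\zeta^2)$ | exact |
| Unary, this work | $N-1$ | below $2\pi^2/(3\zeta^2)$ | exact, over all fixed codes |
| Keyed labels, this work | $b$ | $O(1/\zeta^2)$ | up to a constant |

Section 2 defines the problem. Section 3 gives the capacity of a code and a variant of DISC that attains it. Section 4 compares codes, and Section 5 treats keyed labels. Section 6 evaluates the formulas for a 17-bit vocabulary, and Section 7 concludes. The proofs are in the appendices.

## 2. Preliminaries

Entropies are in nats, and $h$ is the binary entropy function. Put
$$\sigma(x)=\frac1{1+e^{-x}},\qquad Z(y)=\ln\frac{1-y}{y},\qquad \kappa=\frac{\pi^2}{6}.$$
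For $y$ uniform on $[0,1]$, the variable $Z=Z(y)$ is standard logistic. It has distribution function $\sigma$, mean $0$ and variance $2\kappa$. We will often use
$$\int_0^pZ(y)\,dy=h(p)=-\int_p^1Z(y)\,dy.\tag{1}$$

**Definition 2.1 (Model and code).** A *language model* on a vocabulary $\mathcal V$ of size $N\ge2$ assigns to each sequence of $t-1$ tokens a distribution $D_t$ for the next token. Any prompt is regarded as part of the model. A *code* is a rooted binary tree $T$ with leaf set $\mathcal V$ in which every internal node $u$ has two children, $u0$ and $u1$.

A token is generated by walking from the root to a leaf, so a text of $L$ tokens is a bit string $w_1w_2\cdots$. Let $p_i$ be the model's probability that $w_i=1$ given the earlier bits. The *fixed-length code* is the complete tree of depth $b$, for $N=2^b$. The *unary code* has codewords $1,01,001,\dots,0^{N-2}1,0^{N-1}$.

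**Definition 2.2 (Scheme).** The encoder and decoder share a random key $\mathsf{sk}$. The encoder also holds a message $M\in\mathcal M$ and private coins.

- A *bitwise* encoder on $T$ chooses $w_i$ from these data, the earlier bits and $p_1,\dots,p_i$.
- A *tokenwise* encoder chooses token $t$ from these data, the earlier tokens and $D_1,\dots,D_t$.

The decoder sees only the text and the key. It returns a message or $\bot$. We require:

1. For every model and message, the text has the model's distribution.
2. For every fixed text, the decoder returns a message with probability at most FPR.
3. For every model and message,
$$\mathsf P\Big\{\text{the decoder does not return }M\ \text{ and }\ \textstyle\sum_{t\le L}H(D_t)\ge\zeta L\Big\}\le\mathrm{FNR}.$$

Bitwise encoders are those that treat the binarized model as their model. They may keep state and use any mapping rule. Every bitwise scheme is tokenwise. As is customary, we analyze an ideal key that supplies fresh independent randomness at each position.

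**Definition 2.3 (Capacity).** Fix $\zeta\in(0,\ln N)$ and $\mathrm{FNR}\in(0,1)$. The *payload* of a scheme is $\ln(|\mathcal M|/\mathrm{FPR})$. A rate $R$ is *achievable* if, for all large $L$, a scheme exists for every pair $(|\mathcal M|,\mathrm{FPR})$ with payload at most $RL$. The supremum of achievable rates is $C_T(\zeta)$ for bitwise schemes on $T$, and $C_*(\zeta)$ for tokenwise schemes. The *price* of $T$ is $C_*(\zeta)/C_T(\zeta)$.

The case $|\mathcal M|=1$ is zero-bit watermarking.

## 3. Capacity of a Code

For $\lambda>0$ define
$$F_\lambda(x,x')=\max_{0\le m\le1}\mathsf E\ln\big((1-m)e^{x}+me^{x'+\lambda Z}\big).\tag{2}$$
Set $g_\lambda=0$ at the leaves, and at internal nodes set
$$g_\lambda(u)=F_\lambda\big(g_\lambda(u0),g_\lambda(u1)\big).$$
Write $g_\lambda(T)$ for the value at the root.

**Theorem 3.1.** *For every code $T$, every $\zeta\in(0,\ln N)$ and every $\mathrm{FNR}\in(0,1)$,*
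$$C_T(\zeta)=\sup_{\lambda>0}\{\lambda\zeta-g_\lambda(T)\}.\tag{3}$$
*If $R>C_T(\zeta)$ and $L$ is large, no bitwise scheme on $T$ has payload $RL$ or more.*

Thus the minimum text length satisfies
$$L_{\min}\sim\frac{\ln(|\mathcal M|/\mathrm{FPR})}{C_T(\zeta)}$$
as the payload tends to infinity.

The optimal encoder uses the DISC mapping rule. DISC uses a single shift for the whole text, whereas we draw a new shift at each bit. The key supplies independent uniform variables $y_i$ and $\delta_{i,M}$, and we put $y_{i,M}=(y_i-\delta_{i,M})\bmod1$.

To define the score, let $m_u$ be the maximizer in (2) at node $u$. It is unique by strict concavity. Put
$$e_u(w,y)=\frac{e^{g_\lambda(uw)+\lambda wZ(y)}}{(1-m_u)e^{g_\lambda(u0)}+m_ue^{g_\lambda(u1)+\lambda Z(y)}}.\tag{4}$$

> **Algorithm 1 (Encoder).** At bit $i$, output $w_i=1$ if $y_{i,M}<p_i$, and $w_i=0$ otherwise.
>
> **Algorithm 2 (Decoder, threshold $\tau$).** Parse the text, and let $u_i$ be the node at which $w_i$ is emitted. For each $M'\in\mathcal M$ compute $S(M')=\sum_i\ln e_{u_i}(w_i,y_{i,M'})$. Return a message of largest score if that score is at least $\tau$. Otherwise return $\bot$.

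The expected score of a token is exactly $\lambda H(D_t)-g_\lambda(T)$, whatever $D_t$ is. For the converse we construct a random model on which no bitwise scheme does better (see Appendix A).

## 4. Comparison of Codes

### 4.1 The best and the worst code

**Theorem 4.1.** *For every code $T$ with $N$ leaves and every $\zeta\in(0,\ln N)$,*
$$\sup_{\lambda>0}\Big\{\lambda\zeta-(\log_2N)\,\mathsf E\ln\cosh\frac{\lambda Z}2\Big\}\ \le\ C_T(\zeta)\ \le\ C_{\rm unary}(\zeta).\tag{5}$$
*If $N=2^b$, the left side is the capacity of the fixed-length code.*

The proof exchanges subtrees, as in the theory of Huffman trees (Glassey & Karp, 1976). The exchange inequality rests on a shape property of the sum of two logistic variables (see Appendices B.1–B.3).

For the fixed-length code every $m_u$ equals $1/2$. Let $v=y$ if $w=1$, and $v=1-y$ if $w=0$. Then the optimal score is
$$\ln\frac{2(1-v)^\lambda}{v^\lambda+(1-v)^\lambda},$$
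in place of the score $-\ln v$ used by Christ et al. and by DISC.

### 4.2 The Horton–Strahler law

Define $s$ and $\rho$ to be zero at the leaves. If the children of a node have values $s_0,s_1$ and $\rho_0,\rho_1$, set
$$s=\max(s_0,s_1)+\mathbb 1[s_0=s_1],\qquad \rho=\max(\rho_0,\rho_1)+\tfrac14\big(1-|\rho_0-\rho_1|\big)_+^2.\tag{6}$$
The value $s(T)$ at the root is the *Horton–Strahler number*, also called the rank of $T$. The fixed-length code has $s=b$ and $\rho=b/4$. The unary code has $s=1$ and $\rho<1$.

**Theorem 4.2.** *Let $s=s(T)$ and $\rho=\rho(T)$. Then $s/4\le\rho\le s$, and for all $\zeta\in(0,\ln N)$,*
$$\big(\sqrt{\zeta+\kappa\rho}-\sqrt{\kappa\rho}\big)^2\ \le\ C_T(\zeta)\ \le\ \frac{\zeta^2}{\max(\zeta,\,s\ln2)}.\tag{7}$$
*In particular,*
$$\frac17\cdot\frac{\zeta^2}{\zeta+s}\le C_T(\zeta)\le\frac52\cdot\frac{\zeta^2}{\zeta+s}.$$
*For fixed $T$ and $\zeta\to0$,*
$$C_T(\zeta)\sim\frac{3\zeta^2}{2\pi^2\rho}.\tag{8}$$

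Identity (1) explains the role of $s$. The decoder can collect the entire entropy of a node by scoring just one of its two outgoing edges. If it always scores the edge into a child of smaller or equal Strahler number, a codeword contains at most $s$ scored edges. This is the edge-coloring description of rank (Cornelissen et al., 2022). Conversely, $T$ contains a subdivided complete tree of depth $s$, and the model can hide its entropy among those $s$ levels.

By (8), the best possible scheme on the fixed-length code improves on the earlier estimate at low entropy only by the factor $12/\pi^2\approx1.22$. This answers question I.

### 4.3 Codeword length

A count of Ehrenfeucht & Haussler (1989) turns Theorem 4.2 into a trade-off with codeword length. Put $B(\ell,s)=\sum_{j\le s}\binom\ell j$.

**Corollary 4.3.** *Suppose $N\le2^\ell$, and let $s$ be the least integer with $B(\ell,s)\ge N$. The largest capacity among codes with codewords of length at most $\ell$ is $\Theta(\zeta^2/(\zeta+s))$, with absolute constants. Moreover, if $N^{\Omega(1)}$ tokens have codewords of length $O(\log N)$ in $T$, then $s(T)=\Omega(\log N)$.*

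The second statement covers Huffman codes for token frequencies bounded below by $N^{-O(1)}$, since all their codewords have length $O(\log N)$ (Katona & Nemetz, 1976). A bounded Strahler number requires some codewords of length $N^{\Omega(1)}$.

## 5. Keyed Binarization

The models that make a short code expensive are adapted to its tree. We therefore let the key choose the labels. Keyed permutations of the vocabulary are familiar from Kuditipudi et al. (2024). Here they are combined with a score that decides how many bits of each label to use.

> **Algorithm 3 (Keyed code).** At each token position, draw from the key a uniform injection $\pi:\mathcal V\to\{0,1\}^b$, where $b=\lceil\log_2N\rceil$. Generate the $b$ bits of the label by Algorithm 1. For a candidate message, let $v_1,\dots,v_b$ be the values $v$ of Section 4.1, computed from that message's shifted uniforms. The statistic of the token is
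> $$V=\max_{1\le k\le b}\ \sum_{j=1}^k\Big(\ln\frac1{v_j}-\frac43\Big).$$
> The decoder compares the largest sum of these statistics with a threshold.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every $N$ and $\zeta\in(0,\ln N)$, Algorithm 3 achieves the rate $c\,\zeta^2/(1+\zeta)$. On the other hand,*
$$C_*(\zeta)\le\frac{\zeta^2}{\max(\zeta,\ln2)}.$$

The proof is in Appendix C. With Theorem 4.2, it shows that the price of a fixed code is
$$\frac{C_*(\zeta)}{C_T(\zeta)}=\Theta\Big(\frac{\zeta+s(T)}{\zeta+1}\Big),$$
uniformly in $N$, $T$ and $\zeta$. The keyed code has constant price and uses only $b$ bits per token. Together with Section 4, this answers questions II and III.

## 6. Numerical Examples

We take $N=2^{17}$, matching the 17-bit tokens in the DISC experiments. Table 2 follows from (8) and the values of $B(\ell,s)$. No simulation is involved.

**Table 2.** Capacity at low entropy.

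| Code | Longest codeword | $s$ | $\lim_{\zeta\to0} C_T(\zeta)/\zeta^2$ |
|---|---|---|---|
| Fixed-length | 17 | 17 | $0.0358$ |
| Shortest code with $s=3$ | 93 | 3 | above $0.050$ |
| Shortest code with $s=2$ | 512 | 2 | above $0.075$ |
| Unary | 131071 | 1 | above $0.151$ |

In this limit the fixed-length code needs at least $4.25$ times as many tokens as the unary code.

Kordi Boroujeny et al. use uniformly distributed bit probabilities as an example in their analysis. For the fixed-length code, independent uniform bit probabilities are exactly our least favorable model at $\lambda=1$. There $\zeta=b/2$, the optimal score is $\ln(2(1-v))$, and the capacity is $b(\ln2-\frac12)$. For $b=17$ this is about $4.74$ bits per token.

## 7. Conclusion

The cost of binarization is determined, up to constants, by the Horton–Strahler number of the code. Among fixed codes, the fixed-length code is the most expensive and the unary code is the cheapest. Keyed labels give a constant overhead without longer codewords.

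These results are asymptotic in the text length, concern unedited text, and are worst-case over models. Our decoders enumerate the messages, so we do not obtain the efficient decoding sought for DISC. For keyed codes we have determined the capacity only up to a constant factor.

## References

- Aaronson, S. Watermarking of large language models. Talk, Simons Institute, 2023.
- Chao, P. et al. Watermarking language models with error correcting codes. arXiv:2406.10281, 2024.
- Christ, M. and Gunn, S. Pseudorandom error-correcting codes. CRYPTO, 2024.
- Christ, M., Gunn, S., and Zamir, O. Undetectable watermarks for language models. COLT, 2024.
- Cornelissen, A., Mande, N. S., and Patro, S. Improved quantum query upper bounds based on classical decision trees. FSTTCS, 2022.
- Cover, T. M. and Thomas, J. A. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Ehrenfeucht, A. and Haussler, D. Learning decision trees from random examples. *Information and Computation* 82, 1989.
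- Gilani, A., Vithana, S., Long, C. X., Kosut, O., Sankar, L., and Calmon, F. P. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235, 2026.
- Glassey, C. R. and Karp, R. M. On the optimality of Huffman trees. *SIAM J. Appl. Math.* 31, 1976.
- Gradshteyn, I. S. and Ryzhik, I. M. *Table of Integrals, Series, and Products*, 7th ed. Academic Press, 2007.
- Karlin, S. *Total Positivity*. Stanford University Press, 1968.
- Katona, G. O. H. and Nemetz, T. O. H. Huffman codes and self-information. *IEEE Trans. Inf. Theory* 22, 1976.
- Kirchenbauer, J. et al. A watermark for large language models. ICML, 2023.
- Kordi Boroujeny, M., Jiang, Y., Zeng, K., and Mark, B. Multi-bit distortion-free watermarking for large language models. arXiv:2402.16578, 2024.
- Kuditipudi, R., Thickstun, J., Hashimoto, T., and Liang, P. Robust distortion-free watermarks for language models. *TMLR*, 2024.
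- Lattimore, T. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
- Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.
- Li, X., Ruan, F., Wang, H., Long, Q., and Su, W. J. A statistical framework of watermarks for large language models. *Ann. Statist.* 53, 2025.
- Mazor, N., Morgan, A., and Pass, R. Can we watermark low-entropy LLM outputs? arXiv:2604.12051, 2026.
- Zamir, O. Excuse me, sir? Your language model is leaking (information). arXiv:2401.10360, 2024.
- Zhang, W., Pang, K., Bai, M., Gan, S., and Zhu, L. PIVOT: Distribution-preserving multi-bit watermarking with minimax-optimal scoring. arXiv:2611.24109, 2026.

## Appendix A. Capacity of a Code

We omit the subscript $\lambda$ when it is fixed. For a distribution $\mu$ on the leaves, $\mu(u)$ is the mass below $u$. Sums over $u$ run over the internal nodes of positive mass. The chain rule for entropy reads
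$$H(\mu)=\sum_u\mu(u)\,h\big(\mu(u1)/\mu(u)\big).$$

### A.1 The score

**Lemma A.1.**

*(a) For $w\in\{0,1\}$ we have $\int_0^1e_u(w,y)\,dy\le1$, with equality if $0<m_u<1$.*

*(b) If Algorithm 1 generates a token from $D$, its score has mean $\lambda H(D)-g(T)$. Its second moment is bounded uniformly in $D$.*

*Proof.* Part (a) is the optimality condition for a log-optimal portfolio (Cover & Thomas, 2006, §16.2). Comparing $m_u$ with $(1-t)m_u+tw$ in (2) gives
$$t^{-1}\,\mathsf E\ln\big(1+t(e_u(w,y)-1)\big)\le0,\qquad 0<t\le1.$$
As $t\downarrow0$, the integrand increases from the integrable function $\ln e_u(w,y)$ to $e_u(w,y)-1$. Monotone convergence gives the inequality. The equality follows from $(1-m_u)e_u(0,y)+m_ue_u(1,y)=1$.

For (b), suppose the bit at $u$ has probability $p$ of being $1$. By (1) and (2), its expected score is
$$(1-p)g(u0)+p\,g(u1)-g(u)+\lambda h(p).$$
Multiply by $D(u)$ and sum over $u$. The terms in $g$ telescope to $-g(T)$, and the rest sum to $\lambda H(D)$. The moment bound holds because $T$ is finite and $|\ln e_u(w,y)|\le|g(u1)-g(u0)|+\lambda|Z(y)|$. ∎

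### A.2 A second form of the recursion

Let $Z'$ be an independent copy of $Z$. Put $X=\lambda Z+Z'$, with distribution function $\Phi(x)=\mathsf E\,\sigma(x+\lambda Z)$. Define
$$K(m)=\max_{\mathsf P(A)=m}\mathsf E[X\mathbb 1_A]=\int_{1-m}^1\Phi^{-1}(t)\,dt,\qquad J(m)=K(m)-h(m).$$
The function $J$ is continuous on $[0,1]$, is symmetric about $1/2$, and vanishes at both ends.

**Lemma A.2.** *We have*
$$F(x,x')=\max_m\{(1-m)x+mx'+J(m)\},\qquad g(T)=\max_\mu\sum_u\mu(u)\,J\Big(\frac{\mu(u1)}{\mu(u)}\Big).\tag{9}$$
*Also $J(1/2)=\mathsf E\ln\cosh(\lambda Z/2)$ and $g(T)\ge(\lambda-1)_+\ln N$.*

*Proof.* For every real $\theta$,
$$\mathsf E\ln(1+e^{\theta+\lambda Z})=\mathsf E(\theta+X)_+=\max_m\{\theta m+K(m)\}.$$
Write the weight in (2) as $\sigma(\beta)$. Then
$$F(x,x')-x=\sup_\beta\max_m\{(\beta+x'-x)m+K(m)-\ln(1+e^\beta)\}.$$
Exchange the suprema and use $\sup_\beta\{\beta m-\ln(1+e^\beta)\}=-h(m)$. This proves the first formula. The second follows by induction on $T$.

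Next, $K(1/2)=\mathsf EX_+=\mathsf E\ln(1+e^{\lambda Z})$, which gives the value of $J(1/2)$. Choosing $A$ to be an upper tail event of $Z$ shows that $K\ge\lambda h$, so $J\ge(\lambda-1)h$. Taking $\mu$ uniform, or a point mass, in (9) gives the last claim. ∎

In particular, $F$ is symmetric, is nondecreasing in each argument, and satisfies $F(x,x')\ge\max(x,x')$.

Let $\widehat C(\zeta)$ be the right side of (3). It is convex, and Lemma A.2 gives $\widehat C(\zeta)\le\zeta$ on $[0,\ln N]$. It is therefore continuous on $(0,\ln N)$.

### A.3 Achievability

Let $R<\widehat C(\zeta)$. Choose $\lambda$ and $R'$ with $R<R'<\lambda\zeta-g(T)$, and set $\tau=R'L$. Algorithm 1 is distortion-free because the $y_{i,M}$ are independent and uniform.

If the text is independent of $(y_{i,M'})_i$, Lemma A.1(a) gives $\mathsf Ee^{S(M')}\le1$. This applies to every candidate when the text is fixed, and to every incorrect candidate when the text is watermarked. By Markov's inequality, the probability that some such candidate reaches $\tau$ is at most
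$$|\mathcal M|e^{-R'L}\le\mathrm{FPR}\cdot e^{-(R'-R)L}.$$

For the true message, Lemma A.1(b) shows that $S(M)-\lambda\sum_tH(D_t)+Lg(T)$ is a sum of $L$ martingale differences with bounded variances. By Chebyshev's inequality,
$$\mathsf P\Big\{S(M)<\tau,\ \textstyle\sum_tH(D_t)\ge\zeta L\Big\}=O(1/L),$$
uniformly over models. Hence $R$ is achievable.

### A.4 A least favorable model

Fix $\lambda$. Attach an independent standard logistic variable $Z'$ to every bit prefix. If the prefix ends at node $u$ and $0<m_u<1$, give the next bit the probability
$$p=\sigma\Big(\frac{\theta_u+Z'}{\lambda}\Big),\qquad\theta_u=\ln\frac{m_u}{1-m_u}+g(u1)-g(u0).$$
If $m_u\in\{0,1\}$, put $p=m_u$. Every realization is a language model. Write $m_u(1)=m_u$ and $m_u(0)=1-m_u$.

Sample the bit as $w=\mathbb 1[y<p]$ with a fresh uniform $y$. If $0<m_u<1$, then $w=1$ exactly when $Z'>-\theta_u-\lambda Z(y)$. Therefore
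$$q_u(y):=\mathsf P\{w=1\mid y\}=\sigma(\theta_u+\lambda Z(y))=m_ue_u(1,y).$$
Lemma A.1(a) gives $\mathsf Ew=m_u$, and (1) gives $\mathsf E[Z'w\mid y]=h(q_u(y))$. It follows that
$$\mathsf E\big[-Z'w-\ln m_u(w)\big]=h(m_u)-\mathsf Eh(q_u(y))=\mathsf E\ln e_u(w,y)\ge0.\tag{10}$$
If $m_u\in\{0,1\}$, set $q_u=m_u$. All three expressions in (10) then vanish.

Let $D$ be the resulting random token distribution, and put $\zeta_\lambda=\mathsf EH(D)$. Sum (10) along one token and apply Lemma A.1(b) conditionally on $D$. This gives
$$\mathsf E\sum_{\text{bits of one token}}\big[-Z'w-\ln m_u(w)\big]=\lambda\zeta_\lambda-g(T)=:I_\lambda\ge0.\tag{11}$$

We claim that $\zeta_\lambda$ takes every value in $(0,\ln N)$. Let $\mu(u)$ be the product of the branching probabilities $m(\cdot)$ along the path to $u$. By (1),
$$\zeta_\lambda=\sum_u\mu(u)\,\mathsf E[Z(y)q_u(y)].$$
The objective in (2) is continuous and has a unique maximizer. Hence $g_\lambda(u)$, $m_u$ and $\zeta_\lambda$ are continuous in $\lambda>0$. Since $\sigma'\le1/4$, we have $\mathsf E[Zq_u]\le\lambda\mathsf EZ^2/4$, so $\zeta_\lambda\to0$ as $\lambda\to0$. Finally, (11) and Lemma A.2 give $\zeta_\lambda\ge(1-1/\lambda)\ln N$. This proves the claim.

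### A.5 Converse

The argument uses the optimality of threshold couplings for a binary output (cf. Li & El Gamal, 2018), together with a change of measure.

Let $R>\widehat C(\zeta)$. By continuity and Appendix A.4, we can choose $\lambda$ with $\zeta_\lambda>\zeta$ and $I_\lambda\le\widehat C(\zeta_\lambda)<R$. Run any bitwise scheme on the random model of Appendix A.4, with a uniform message.

Let $Z'_i$ be the variable used at bit $i$. Let $\mathcal F_i$ be generated by the key, the message, the private coins and $(Z'_j,w_j)_{j\le i}$. Because the encoder is bitwise, $Z'_i$ is logistic and independent of $\mathcal F_{i-1}$. Put $r_i(w)=\mathsf P\{w_i=w\mid\mathcal F_{i-1}\}$, and write
$$\Gamma:=\sum_i\ln\frac{r_i(w_i)}{m_{u_i}(w_i)}=\sum_i\big[\ln r_i(w_i)+Z_i'w_i\big]+\sum_i\big[-Z'_iw_i-\ln m_{u_i}(w_i)\big].$$

Among events of probability $r$, an upper tail of $Z'_i$ maximizes $\mathsf E[Z'_i\mathbb 1_A]$, and by (1) the maximum is $h(r)$. Hence each term of the first sum has conditional mean at most zero. There are at most $NL$ terms, with uniformly bounded conditional second moments. For each $\eta>0$, the first sum is therefore at most $\eta L$ with probability $1-o(1)$.

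By distortion-freeness, the text has the model's law conditionally on the entire random model. The second sum thus consists of $L$ i.i.d. token contributions, with mean $I_\lambda$ by (11). Likewise, the $H(D_t)$ are i.i.d. with mean $\zeta_\lambda$. With probability $1-o(1)$, uniformly over schemes,
$$\Gamma\le(I_\lambda+2\eta)L\qquad\text{and}\qquad\sum_tH(D_t)\ge\zeta L.\tag{12}$$

Define a second law $\mathsf Q$, with the same distribution on $\mathcal F_0$. At each step, first draw $w_i$ from $m_{u_i}(\cdot)$. Then draw $Z'_i$ from its $\mathsf P$-conditional law given $\mathcal F_{i-1}$ and $w_i$, choosing arbitrarily if $r_i(w_i)=0$. We have $d\mathsf P/d\mathsf Q=e^\Gamma$.

Under $\mathsf Q$, the text, key and message are independent. The decoder therefore returns $M$ with $\mathsf Q$-probability at most $\mathrm{FPR}/|\mathcal M|$. Requirement 3, averaged over the model, and (12) now give
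$$1-\mathrm{FNR}-o(1)\le e^{(I_\lambda+2\eta)L}\,\frac{\mathrm{FPR}}{|\mathcal M|}.$$
Taking $I_\lambda+2\eta<R$ rules out payload $RL$ or more for large $L$. This proves Theorem 3.1. ∎

## Appendix B. Comparison of Codes

### B.1 A shape property of logistic sums

**Lemma B.1.** *For every $\lambda>0$, the odd function $\Lambda=\ln(\Phi/(1-\Phi))$ is convex on $[0,\infty)$.*

*Proof.* We count zeros by the method of total positivity (Karlin, 1968). Since $\Phi_\lambda(x)=\Phi_{1/\lambda}(x/\lambda)$, we may assume $\lambda\le1$. Differentiation gives
$$\Lambda'(x)=1-\frac{\mathsf{Var}\,\sigma(x+\lambda Z)}{\Phi(x)(1-\Phi(x))}\in(0,1).$$
Also $\mathsf Ee^{tX}<\infty$ for $0<t<1$, so $\Lambda(x)/x\to1$ as $x\to\infty$.

We first show that, for $0<a<1$ and real $c$, the function $\Lambda(x)-ax-c$ has at most three real zeros, counted with multiplicity. Consider the probability densities
$$f(t)=\frac1{2\lambda(\cosh(t/\lambda)+1)},\qquad\nu(t)=\frac{\sin\pi a}{2\pi(\cosh(at+c)+\cos\pi a)}.$$
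The first is the density of $\lambda Z$. For $c=0$, the second has characteristic function $\sinh(\pi\xi)/(a\sinh(\pi\xi/a))$ (Gradshteyn & Ryzhik, 2007, §3.983). Multiplying this by $\mathsf Ee^{i\xi Z}=\pi\xi/\sinh(\pi\xi)$ gives the characteristic function of $Z/a$. After a translation we obtain, with $z=e^x$,
$$\Phi(x)-\sigma(ax+c)=\int\frac{z}{z+e^t}\,\big(f(t)-\nu(t)\big)\,dt.\tag{13}$$
The left side has the same zeros as $\Lambda(x)-ax-c$, with the same multiplicities.

The function $1/\nu-1/f$ is a nonzero exponential sum with five distinct exponents, namely $0$, $\pm a$ and $\pm1/\lambda$. By Rolle's theorem it has at most four real zeros. So $f-\nu$ has at most four zeros.

Suppose (13) had four zeros $z_1,\dots,z_4>0$, listed with multiplicity. Partial fractions and $\int(f-\nu)=0$ would give
$$\int\frac{P(e^t)}{\prod_{j=1}^4(z_j+e^t)}\,\big(f(t)-\nu(t)\big)\,dt=0$$
for every polynomial $P$ of degree at most four. Choose $P$ so that $P(e^t)$ changes sign exactly where $f-\nu$ does. The integrand then has constant sign and is nonzero almost everywhere, a contradiction. This proves the bound of three zeros.

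Now suppose $\Lambda''(x_0)=0$. The tangent at $x_0$ has slope in $(0,1)$ and meets $\Lambda$ there with multiplicity at least three. So the multiplicity is exactly three, and there is no other intersection. Since $\Lambda$ eventually lies above the tangent, $\Lambda'''(x_0)>0$. Thus $\Lambda''$ crosses upward at each of its zeros, and so it has at most one. As $\Lambda''(0)=0$, we get $\Lambda''>0$ on $(0,\infty)$. ∎

Differentiating $J$ twice gives
$$J''(m)=-\frac{\omega(m)}{m(1-m)},\qquad\omega(m)=\frac1{\Lambda'(\Phi^{-1}(m))}-1.\tag{14}$$
By Lemma B.1, $\omega$ is symmetric about $1/2$ and nondecreasing on $(0,1/2]$.

### B.2 An exchange inequality

**Lemma B.2.** *If $x_2\ge x_3$, then $F(F(x_1,x_2),x_3)\le F(F(x_1,x_3),x_2)$.*

*Proof.* Put $j(\alpha,\beta)=(\alpha+\beta)J(\alpha/(\alpha+\beta))$. This function is symmetric, is continuous on $[0,\infty)^2$, and vanishes on the axes. By (14),
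$$\partial_\alpha\partial_\beta\,j(\alpha,\beta)=\frac{\omega(\alpha/(\alpha+\beta))}{\alpha+\beta}.$$
For fixed $\alpha>0$ let
$$\Delta(\beta,\gamma)=j(\alpha,\gamma)+j(\alpha+\gamma,\beta)-j(\alpha,\beta)-j(\alpha+\beta,\gamma).$$
Writing $S=\alpha+\beta+\gamma$, we find
$$\partial_\beta\partial_\gamma\Delta=\frac{\omega(\beta/S)-\omega(\gamma/S)}{S}.$$
This is nonnegative when $\beta\ge\gamma$, because then $\gamma/S\le\min(\beta/S,1-\beta/S)$.

For $\beta\ge\gamma>0$, integrate over $[\gamma,\beta]\times[\varepsilon,\gamma]$ and let $\varepsilon\to0$. Since $\Delta(\gamma,\gamma)=0$ and $\Delta(\cdot,0)=0$, we obtain $\Delta(\beta,\gamma)\ge0$. By continuity this also holds when $\alpha$ or $\gamma$ is zero.

By (9), the left side of the lemma is the maximum of
$$\alpha x_1+\beta x_2+\gamma x_3+j(\alpha,\beta)+j(\alpha+\beta,\gamma)$$
over probability vectors $(\alpha,\beta,\gamma)$. The right side has the same form, with $x_2$ and $x_3$ exchanged. Take a maximizer for the left side.

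If $\beta\ge\gamma$, keep the same mass on each $x_k$ on the right side. The objective increases by $\Delta\ge0$. If $\beta<\gamma$, put mass $\beta$ on $x_3$ and mass $\gamma$ on $x_2$. The $j$ terms are unchanged, and the linear part increases by $(\gamma-\beta)(x_2-x_3)\ge0$. ∎

### B.3 Proof of Theorem 4.1

Let $c_n\ge0$ be the value of $g$ for the unary code with $n$ leaves. Thus $c_1=0$ and $c_{n+1}=F(c_n,0)$.

We show by induction on $k$ that $F(c_k,c_l)\ge c_{k+l}$. The case $k=1$ follows from symmetry. For $k>1$, Lemma B.2 gives
$$F(c_k,c_l)=F(F(c_{k-1},0),c_l)\ge F(F(c_{k-1},c_l),0)\ge F(c_{k+l-1},0)=c_{k+l}.$$
Induction on $T$ now gives $g(T)\ge c_N$ for every $\lambda$. By (3), this is the upper bound in (5).

For the lower bound, put $a=J(1/2)/\ln2$ and $G=J-ah$. By (14),
$$G''(m)=\frac{a-\omega(m)}{m(1-m)}.$$
So for some $m_0\in[0,1/2]$, the function $G$ is convex on $[0,m_0]$ and concave on $[m_0,1/2]$. Since $G(1/2)=G'(1/2)=0$, we have $G\le0$ on the second interval. Since $G(0)=0$, convexity gives $G\le0$ on the first. By symmetry, $J\le ah$ on $[0,1]$.

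Equation (9) and the chain rule yield
$$g(T)\le a\max_\mu H(\mu)=J(1/2)\log_2N.$$
For the fixed-length code, the uniform $\mu$ gives equality. ∎

### B.4 Proof of Theorem 4.2

A direct calculation shows that the recursion for $\rho$ has two further forms:
$$\rho=\max_{0\le m\le1}\{(1-m)\rho_0+m\rho_1+m(1-m)\}=\min_{0\le a\le1}\max\{\rho_0+(1-a)^2,\ \rho_1+a^2\}.\tag{15}$$
It is therefore monotone in $\rho_0$ and $\rho_1$. Induction in (6) gives $s/4\le\rho\le s$.

*Lower bound in (7).* For $0\le\lambda<1$ let
$$\psi(\lambda)=\ln\mathsf Ee^{\lambda Z}=\ln\frac{\pi\lambda}{\sin\pi\lambda}=-\sum_{k\ge1}\ln\Big(1-\frac{\lambda^2}{k^2}\Big).$$
This is a power series in $\lambda^2$ with nonnegative coefficients and no constant term. Hence $\psi(a\lambda)\le a^2\psi(\lambda)$ for $0\le a\le1$. Also $\psi(\lambda)\le\kappa\lambda^2/(1-\lambda)$.

Multiply the argument of the logarithm in (2) by $e^{-(1-a)\lambda Z}$. This leaves the expectation unchanged. Jensen's inequality then gives
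$$F(x,x')\le\max\{x+(1-a)^2\psi(\lambda),\ x'+a^2\psi(\lambda)\}.$$
By (15) and induction, $g_\lambda(T)\le\rho\,\psi(\lambda)$. Therefore
$$C_T(\zeta)\ge\sup_{0<\lambda<1}\Big\{\lambda\zeta-\frac{\kappa\rho\lambda^2}{1-\lambda}\Big\}=\big(\sqrt{\zeta+\kappa\rho}-\sqrt{\kappa\rho}\big)^2\ge\frac{\zeta^2}{2\zeta+4\kappa\rho}.$$

*Upper bound in (7).* We already know that $C_T(\zeta)\le\zeta$. The inequalities $F(x,x')\ge\max(x,x')$ and $F(x,x)\ge x+J(1/2)$ give $g(T)\ge sJ(1/2)$ by induction.

For $0\le\varepsilon\le1$,
$$\ln\cosh t\ge\varepsilon|t|-\ln2+h\Big(\frac{1+\varepsilon}2\Big)\ge\varepsilon|t|-\varepsilon^2\ln2,$$
where the second step uses the standard bound $h(m)\ge4m(1-m)\ln2$. Since $\mathsf E|Z|=2\ln2$, we get $J(1/2)\ge(\varepsilon\lambda-\varepsilon^2)\ln2$. If $\zeta\le s\ln2$, take $\varepsilon=\zeta/(s\ln2)$. Then for every $\lambda$,
$$\lambda\zeta-g_\lambda(T)\le\frac{\zeta^2}{s\ln2}.$$
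The constants $1/7$ and $5/2$ follow from $4\kappa<7$ and $1+1/\ln2<5/2$.

*The limit (8).* The lower bound in (7) is asymptotic to $\zeta^2/(4\kappa\rho)$. For the reverse inequality, suppose $x,x'=O(\lambda^2)$ and fix $m$. Taylor's theorem gives
$$\mathsf E\ln\big((1-m)e^x+me^{x'+\lambda Z}\big)=(1-m)x+mx'+\kappa\lambda^2m(1-m)+O(\lambda^3).$$
Using the maximizers in (15), induction yields $g_\lambda(T)\ge\kappa\rho\lambda^2-O(\lambda^3)$.

The function $g_\lambda(T)$ is convex in $\lambda$, because (2) is jointly convex in $(x,x',\lambda)$ and monotone in $x,x'$. It vanishes at $\lambda=0$. Hence, for any fixed small $\lambda_0$ and any $\zeta<g_{\lambda_0}(T)/\lambda_0$, the supremum in (3) may be restricted to $\lambda\le\lambda_0$. Letting $\zeta\to0$ and then $\lambda_0\to0$ gives $C_T(\zeta)\le(1+o(1))\zeta^2/(4\kappa\rho)$. ∎

### B.5 Proof of Corollary 4.3

An internal node has Strahler number at most $s$ exactly when one child has number at most $s$ and the other has number at most $s-1$. Also
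$$B(\ell,s)=B(\ell-1,s)+B(\ell-1,s-1),\qquad B(0,s)=B(\ell,0)=1.$$
By induction, a tree with Strahler number at most $s$ has at most $B(\ell,s)$ leaves of depth at most $\ell$. The same recursion constructs a tree attaining this number.

Deleting leaves and suppressing nodes with one child increases neither the depth nor the Strahler number. So the first statement follows from Theorem 4.2. The second follows from $B(\ell,s)\le(e\ell/s)^s$, valid for $1\le s\le\ell$. ∎

## Appendix C. Keyed Binarization

### C.1 Achievability in Theorem 5.1

Let $E_1,\dots,E_b$ be independent standard exponential variables, and put
$$V_0=\max_{1\le k\le b}\sum_{j\le k}(E_j-4/3).$$
This is the law of $V$ for a fixed text or an incorrect message.

We have $\mathsf Ee^{(2/5)(E_1-4/3)}=\frac53e^{-8/15}<1$. The maximal inequality for nonnegative supermartingales gives $\mathsf P\{V_0\ge x\}\le e^{-2x/5}$ for $x>0$. Also $V_0\ge-4/3$. Hence $\mathsf EV_0\le5/2$, and there is an absolute constant $A$ such that
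$$\ln\mathsf Ee^{\lambda(V_0-\mathsf EV_0)}\le A\lambda^2,\qquad0\le\lambda\le1/10.\tag{16}$$

Now generate a token $W$ from $D$ using the true message. Its law is $D$ for every labeling $\pi$, so $W$ is independent of $\pi$. Let $P_k$ be the $D$-mass of the tokens whose labels agree with that of $W$ in the first $k$ bits, with $P_0=1$.

Given $W$ and $\pi$, the $v_k$ are independent and uniform on $[0,P_k/P_{k-1}]$. We may therefore write
$$V=\max_{1\le k\le b}\Big\{\ln\frac1{P_k}+\sum_{j\le k}(E_j-4/3)\Big\},\tag{17}$$
with the $E_j$ independent of $(W,\pi)$.

Condition on $W$, and put $x=-\ln D(W)$. Two distinct labels share their first $k$ bits with probability at most $2^{-k}$. By Jensen's inequality,
$$\mathsf E[-\ln P_k\mid W]\ge-\ln\big(e^{-x}+2^{-k}(1-e^{-x})\big).\tag{18}$$
We bound the gain $\mathsf E[V\mid W]-\mathsf EV_0$ in two ranges.

*Case $x\le10$.* Since $P_k\le P_1$, equation (17) gives $V\ge V_0-\ln P_1$. By (18), the gain is at least $-\ln((1+e^{-x})/2)$. This function is concave, vanishes at $0$, and exceeds $2/3$ at $10$. So it is at least $x/15$.

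*Case $x>10$.* Take $k=\min(b,\lceil x/\ln2\rceil)$ in (17). Then $\mathsf E[-\ln P_k\mid W]\ge x-\ln2$. This follows from $P_b=e^{-x}$ if $k=b$, and from (18) otherwise. The gain is at least
$$x-\ln2-\frac k3-\frac52\ \ge\ \frac x2-4\ \ge\ \frac x{15}.$$

Averaging over $W$ gives $\mathsf EV-\mathsf EV_0\ge H(D)/15$. By (17) and $P_k\ge D(W)$, the second moment of $V$ is bounded in terms of $N$ alone.

Use the token score $\lambda(V-\mathsf EV_0)-A\lambda^2$. By (16), its exponential has mean at most one for a fixed text or an incorrect message. The argument of Appendix A.3 then achieves every rate below
$$\sup_{0<\lambda\le1/10}\Big\{\frac{\lambda\zeta}{15}-A\lambda^2\Big\}.$$
This exceeds $c\,\zeta^2/(1+\zeta)$ for a suitable absolute constant $c>0$.

### C.2 Converse in Theorem 5.1

Suppose $\zeta<\ln2$, and restrict attention to models supported on two fixed tokens. A tokenwise scheme is then a bitwise scheme on the code with one internal node. Theorems 3.1 and 4.2 give $C_*(\zeta)\le\zeta^2/\ln2$.

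For any $\zeta$, take a model whose tokens are i.i.d. with entropy $\zeta$, and a uniform message. For each $\eta>0$, the text lies with probability $1-o(1)$ in a fixed set of at most $e^{(\zeta+\eta)L}$ sequences. Each fixed sequence is decoded as $M$ with probability at most $\mathrm{FPR}/|\mathcal M|$. A union bound gives
$$1-\mathrm{FNR}-o(1)\le e^{(\zeta+\eta)L}\,\frac{\mathrm{FPR}}{|\mathcal M|}.$$
Hence $C_*(\zeta)\le\zeta$. ∎
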